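# Sharp sieves and Wald consistency of REML estimates in nonnormal mixed models

Claude

*Autonomous unpublished manuscript*

We determine how much the parameter space must be restricted for the maximizer of the restricted Gaussian likelihood to be consistent in a general mixed model, which may be unbalanced and nonnormal. We assume a fixed number of positive variance components, bounded fourth moments, and divergence of the smallest eigenvalue $\omega_N$ of the Gaussian information matrix. It is then enough to bound the variance components below by any $\delta_N\to0$ with $\log(1/\delta_N)=o(\omega_N)$. If the errors or some random effects have an atom, counterexamples show that this order is sharp. For fixed laws, the unrestricted maximizer is consistent on every such design if and only if all the laws are atomless. For integer designs of polynomially bounded norm with $\omega_N/\log N\to\infty$, a counting condition is necessary and sufficient for its consistency under all laws. The consistent estimates are asymptotically normal under uniform integrability and nondegeneracy conditions. The number of fixed effects may grow.

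## 1. Introduction

A consistency theorem for a likelihood method may assert that some root of the likelihood equations converges. It may instead assert, as in Wald (1949), that the global maximizer converges. Only the second statement identifies the estimate. When it fails, one can maximize over an increasing sequence of subsets of the parameter space, a sieve in the sense of Grenander (1981). It is then natural to ask how large these subsets may be, and when they are needed at all.

We study these questions for restricted maximum likelihood (REML) estimation in the model

$$y=X\beta+Z_1\alpha_1+\cdots+Z_s\alpha_s+\varepsilon. \tag{1}$$

Here $y$ has $N$ entries, $X$ is a known $N\times p$ matrix of rank $p$, and the $Z_i$ are known matrices. The entries of each $\alpha_i$, and those of $\varepsilon$, are i.i.d. with mean zero. The Gaussian likelihood serves as an estimating criterion, and normality is not assumed.

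Consistent roots were obtained under normality by Miller (1977), for maximum likelihood, and by Cressie and Lahiri (1993). Richardson and Welsh (1994) treated nonnormal nested models. Jiang (1996) treated the general model (1), with $p$ unbounded, under a condition of asymptotic identifiability and infinite informativeness, denoted AI$^4$.

The starting point of our work is Jiang (1997), who proved Wald consistency for balanced designs. For general AI$^4$ designs he proved consistency over a sieve of boxes $[\delta_N,M_N]^{s+1}$, where $1/\delta_N$ and $M_N$ grow at most like small powers of the information. He showed by an example that some restriction can be necessary. He remarked that his sieve may expand slowly, and left open which assumptions on the design or on the distributions give Wald consistency.

Among later results, Dicker and Erdogdu (2017) bound the error of the global maximizer for one random factor, no fixed effects and sub-Gaussian variables. Their constants depend on the extreme nonzero eigenvalues of the design. Lyu, Sisson and Welsh (2024) give asymptotics for two-way crossed models with growing rows, columns and cells. Ekvall and Bottai (2025) and Shedden and Ekvall (2026) develop score-based inference near the boundary under normality. Existence of the maximizer for a given sample is studied by Demidenko and Massam (1999) and Grządziel and Michalski (2014). Exponentially small lower bounds on scale parameters were used for finite mixtures by Tanaka and Takemura (2006). We know of no published improvement of Jiang's sieve for the general nonnormal model.

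Let $\omega_N$ be the smallest eigenvalue of the information matrix defined in Section 2. We replace AI$^4$ by the weaker condition $\omega_N\to\infty$. For fixed $s$, bounded fourth moments and positive variance components, we prove the following.

1. The maximizer over $[\delta_N,\infty)^{s+1}$ is consistent whenever $\delta_N\to0$ and $\log(1/\delta_N)=o(\omega_N)$. If one of the laws has an atom, then for each $c>0$ there is an AI$^4$ design on which $\log(1/\delta_N)=c\,\omega_N$ gives inconsistency.
2. For laws that do not change with $N$, Wald consistency holds on all designs with $\omega_N\to\infty$ if and only if all the laws are atomless. The normal case, which Jiang singled out, is included.
3. Suppose that the design matrices have integer entries and polynomially bounded norms, and that $\omega_N/\log N\to\infty$. Then Wald consistency holds for all laws if and only if a certain count of columns tends to infinity. In a two-way layout, the number of observations on cycles of the design graph must be zero or large.

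The consistent estimates converge at the information rate. They are asymptotically normal under Jiang's moment and nondegeneracy conditions. Some of the consistency statements also allow zero variance components.

Section 2 contains notation and preliminary facts. Section 3 gives a finite-sample bound for the likelihood ratio that is uniform over designs. Sieves are treated in Section 4 and Wald consistency in Section 5. Examples and remarks follow in Sections 6 and 7.

## 2. Definitions, assumptions and three simple lemmas

Put $Z_0=I_N$, $\alpha_0=\varepsilon$, $d=s+1$ and $n=N-p$. The parameter is the vector $\phi=(\phi_0,\dots,\phi_s)'$ of variances, and the parameter space is $\Phi=(0,\infty)\times[0,\infty)^s$. The true value $\phi^0\in\Phi$ and the number $s\ge1$ are fixed. The design and the laws may depend on $N$.

Take an $N\times n$ matrix $A$ with $A'A=I_n$ and $A'X=0$. Let $z=A'y$, $G_i=A'Z_iZ_i'A$ and $U(\phi)=\sum_{i=0}^s\phi_iG_i$. Up to a constant, the restricted Gaussian log-likelihood is

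$$L_N(\phi)=-\tfrac12\log\det U(\phi)-\tfrac12z'U(\phi)^{-1}z. \tag{2}$$

We say that *Wald consistency holds on* $\Phi_N\subset\Phi$ if, for every $\eta>0$, with probability tending to one $L_N$ attains its supremum over $\Phi_N$ and every maximizer $\hat\phi_N$ is within $\eta$ of $\phi^0$. With $\mathbf 1=(1,\dots,1)'$, define

$$\mathcal I_N(\phi)=\big(\operatorname{tr}\{U(\phi)^{-1}G_iU(\phi)^{-1}G_j\}\big)_{0\le i,j\le s},\qquad \omega_N=\lambda_{\min}(\mathcal I_N(\mathbf 1)). \tag{3}$$

Thus $\mathcal I_N$ is twice the Gaussian information, and $\omega_N$ depends only on the design.

Let $\xi$ be the vector of the standardized entries of those $\alpha_i$, $0\le i\le s$, that have positive variance. Our basic assumptions are the following.

**A1.** The vectors $\alpha_0,\dots,\alpha_s$ are independent.

**A2.** There is a constant $\kappa\ge3$ such that $E\xi_l^4\le\kappa$ for all $l$ and $N$.

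**A3.** $\omega_N\to\infty$.

For asymptotic normality we also use the conditions of Jiang (1997):

**A4.** All $\phi^0_i$ are positive, the $\xi_l^4$ are uniformly integrable, and $\operatorname{var}(\xi_l^2)$ is bounded away from zero.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the ordering of quadratic forms. Condition AI$^4$ concerns the matrices $I_n$ and $U(\phi)^{-1/2}G_iU(\phi)^{-1/2}$, $1\le i\le s$. It requires, at every interior $\phi$, that their Frobenius norms diverge and that the matrix of their pairwise cosines stay uniformly positive definite. Let $q_N$ be the smallest of these norms at $\phi=\mathbf 1$. Under AI$^4$, Lemma 4.1 of Jiang (1997) gives $\omega_N\asymp q_N^2$, so A3 holds. Example 6.1 shows that A3 is strictly weaker.

Put $U_0=U(\phi^0)$ and

$$H_i=U_0^{-1/2}G_iU_0^{-1/2},\qquad H(\phi)=\sum_i\phi_iH_i,\qquad H_T=\sum_{i\in T}H_i,\qquad w=U_0^{-1/2}z.$$

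Then $H(\phi^0)=I$, and $w=\Gamma\xi$ for a nonrandom $\Gamma$ with $\Gamma\Gamma'=I$. We minimize

$$\ell(\phi)=-2\{L_N(\phi)-L_N(\phi^0)\}=\log\det H(\phi)+w'\{H(\phi)^{-1}-I\}w. \tag{4}$$

For a symmetric matrix $M$, write $Y(M)=w'Mw-\operatorname{tr}M$. The letter $C$ denotes a constant that may change from line to line and does not depend on $N$.

**Lemma 2.1.** *Assume A1 and A2. Let $\mathcal M$ be a set of symmetric matrices of Frobenius norm at most $r$, contained in a linear space of dimension $k$. Then $E\sup_{M\in\mathcal M}Y(M)^2\le k\kappa r^2$.*

*Proof.* Write $\Gamma'M\Gamma=(m_{lj})$, a matrix with the same Frobenius norm as $M$. As in Lemma 2.1 of Jiang (1997),

$$EY(M)^2=\sum_lm_{ll}^2\operatorname{var}(\xi_l^2)+2\sum_{l\ne j}m_{lj}^2\le\kappa\|M\|_F^2.$$

If $M_1,\dots,M_k$ is an orthonormal basis of the space, then $\sup Y(M)^2\le r^2\sum_jY(M_j)^2$. □

For positive definite $B$ and $D$, let $\lambda_j$ be the eigenvalues of $B^{-1}D$. With $\psi(x)=\log\cosh(x/2)$, define

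$$S(B,D)=\sum_j\psi(\log\lambda_j)=\log\det\frac{B+D}2-\frac12\log\det(BD). \tag{5}$$

This is the S-divergence studied by Sra (2016). It is symmetric and invariant under congruence. We use the elementary facts that $\psi(x)\asymp\min(x^2,|x|)$, $\psi(x)\le|x|/2$ and $\psi(2x)\le4\psi(x)$, and that for each $K>0$

$$(\lambda-1)^2+(\lambda-1-\log\lambda)\le C_K\,\psi(\log\lambda),\qquad 0<\lambda\le K. \tag{6}$$

**Lemma 2.2.** (i) *$S(B,D)\le4\{S(B,F)+S(F,D)\}$ for positive definite $B,D,F$.*

(ii) *If $D$ is a convex combination of positive definite $D_1,\dots,D_k$, then $S(B,D)\le\sum_lS(B,D_l)$.*

*Proof.* Let $n_{BD}(x)$ count the $j$ with $|\log\lambda_j|>x$, so that $S(B,D)=\int_0^\infty\psi'(x)n_{BD}(x)\,dx$. The number of $j$ with $\log\lambda_j>x$ is the least codimension of a subspace on which $D\preceq e^xB$. The same holds for $\log\lambda_j<-x$ with $B$ and $D$ interchanged. Intersecting such subspaces gives

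$$n_{BD}(2x)\le n_{BF}(x)+n_{FD}(x),\qquad n_{BD}(x)\le\sum_ln_{BD_l}(x)$$

in the two cases, respectively. Integrate, using $\psi(2x)\le4\psi(x)$ for (i). □

Write $S(\phi)=S(I,H(\phi))$ and $a=\max_i\phi_i^0$.

**Lemma 2.3.** *For $\phi\in\Phi$ and $x=\phi-\phi^0$,*

$$\frac{\omega_N|x|^2}{a^2}\le x'\mathcal I_N(\phi^0)x\le e^{32S(\phi)}-1,\qquad S(\phi)\ge\frac{\omega_N}{32}\log\Big(1+\frac{|x|^2}{a^2}\Big). \tag{7}$$

*Proof.* We have $2\psi(\log h)=\log\{1+(h-1)^2/(4h)\}$. Bernoulli's inequality, applied separately for $h\le2$ and $h\ge2$, gives $32\psi(\log h)\ge\log\{1+(h-1)^2\}$. Hence the eigenvalues $h_j$ of $H(\phi)$ satisfy

$$\sum_j\log\{1+(h_j-1)^2\}\le32S(\phi).$$

Since $x'\mathcal I_N(\phi^0)x=\sum_j(h_j-1)^2$, the upper bound in (7) follows.

Let $\sigma_j$ be the singular values of $U(\mathbf 1)^{-1/2}(\sum_ix_iG_i)U(\mathbf 1)^{-1/2}$. They satisfy $\sigma_j\le|x|$ and $\sum_j\sigma_j^2\ge\omega_N|x|^2$. Because $U_0\preceq aU(\mathbf 1)$, they are at most $a$ times the corresponding singular values of $H(\phi)-I$. This gives the first inequality. For $x\neq0$, concavity of the logarithm gives

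$$32S(\phi)\ge\sum_j\log\Big(1+\frac{\sigma_j^2}{a^2}\Big)\ge\sum_j\frac{\sigma_j^2}{|x|^2}\log\Big(1+\frac{|x|^2}{a^2}\Big),$$

which proves the last inequality. □

Finally, put

$$\Delta(\phi)=-\log\lambda_{\min}(H(\phi)),\qquad \bar\phi=(\phi+\phi^0)/2.$$

If $|\phi-\phi^0|$ is at most half the smallest positive $\phi_i^0$, then $H(\phi)\succeq I/2$. By (7), there is therefore a $c_0\in(0,1]$, depending only on $\phi^0$, such that

$$\Delta(\phi)>1\quad\Longrightarrow\quad\min\{S(\phi),S(\bar\phi)\}\ge2c_0\omega_N. \tag{8}$$

## 3. A covering lemma and a bound for the likelihood ratio

We divide the parameter space into shells according to the size of $S(\phi)$, and cover each shell at a scale proportional to its radius. This scheme goes back to Le Cam (1973) and Birgé (1983). The point here is that the number of sets needed does not depend on the design.

In this section constants depend only on $d$, unless another dependence is stated. In the first two lemmas, $H_0,\dots,H_s$ are arbitrary nonzero nonnegative definite matrices, and $\mathcal C$ is a nonempty set of vectors $t\in[0,\infty)^d$ for which $H(t)=\sum_it_iH_i$ is positive definite. The *diameter* of $\mathcal C$ is the supremum of $S(H(t),H(t'))$ over $t,t'\in\mathcal C$.

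**Lemma 3.1.** *If $\mathcal C$ has diameter at most $r<\infty$, there is an average $t^*$ of $d$ points of $\mathcal C$ such that every $t\in\mathcal C$ satisfies $t\le2d\,t^*$ coordinatewise and $S(H(t),H(t^*))\le dr$.*

*Proof.* A set of finite diameter is bounded. For each $i$, choose a point of $\mathcal C$ whose $i$th coordinate is at least half of $\sup_{\mathcal C}t_i$. Average these points and apply Lemma 2.2(ii). □

**Lemma 3.2.** *For every $\zeta\in(0,1)$ there is a number $K(d,\zeta)$ such that every $\mathcal C$ of diameter at most $r$, where $0<r<\infty$, can be split into at most $K(d,\zeta)$ sets of diameter at most $\zeta r$.*

*Proof.* Take $t^*$ from Lemma 3.1. Coordinates with $t_i^*=0$ vanish on $\mathcal C$ and may be dropped. After rescaling the other coordinates and applying a congruence, we may assume that $t^*=\mathbf 1$ and $\sum_iH_i=I$. Thus $t_i\le2d$ and $S(I,H(t))\le dr$ on $\mathcal C$.

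*Step 1: a common bound for the numbers of small eigenvalues.* Let $n_t(x)$ and $n_T(x)$ be the numbers of eigenvalues below $e^{-x}$ of $H(t)$ and $H_T$. The bound on $S(I,H(t))$ gives

$$\int_1^\infty n_t(x)\,dx\le C_1r,\qquad t\in\mathcal C.$$

Put $x_0=1+\log(2d+1)$. Given $t\in\mathcal C$ and $x\ge x_0$, let $T=\{i:t_i\ge e^{-x}\}$. For $y\le x$,

$$e^{-x}H_T\preceq H(t)\preceq2d\,H_T+e^{-y}I.$$

Consequently $n_t(2x)\le n_T(x)$ and $n_T(y)\le n_t(y-x_0+1)$. The second inequality implies $\int_{x_0}^xn_T(y)\,dy\le C_1r$. Define $f$ on $[2x_0,\infty)$ by

$$f(2x)=\sum_{T\subset\{0,\dots,s\}}n_T(x)\,1\Big\{\int_{x_0}^xn_T(y)\,dy\le C_1r\Big\}.$$

This function does not depend on $t$, and

$$n_t(x)\le f(x)\quad(t\in\mathcal C,\ x\ge2x_0),\qquad\int_{2x_0}^\infty f(x)\,dx\le2^{d+1}C_1r. \tag{9}$$

*Step 2: a partition in logarithmic coordinates.* Let $\eta\in(0,1)$. Cut $[2x_0,\infty]$ into at most $C/\eta$ intervals, on each of which the integral of $f$ is at most $\eta r$. Add the interval $[-\log(2d),2x_0]$. Classify the points of $\mathcal C$ according to the intervals that contain the numbers $-\log t_i$. There are at most $(C/\eta)^d$ classes.

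Fix a nonempty class $\mathcal C'$. Let $t^\circ$ be the point given by Lemma 3.1 for $\mathcal C'$, and let $B=H(t^\circ)$. Since $t^\circ$ is an average of points of $\mathcal C'$, the numbers $-\log t_i^\circ$ lie in the intervals that define the class.

Take $t\in\mathcal C'$ and $x>0$. If coordinate $i$ has the added interval, then $t_i^\circ H_i\preceq2d\,e^{2x_0}H(t)$. Otherwise call its interval $[x_i^-,x_i^+]$. The inequality $t_i^\circ H_i\preceq e^xH(t)$ holds on the whole space if $x_i^-+x\ge x_i^+$. In any case it holds on a subspace of codimension $n_t(x_i^-+x)$, because $t_i^\circ H_i\preceq e^{-x_i^-}I$.

Put $\theta=(2d^2e^{2x_0})^{-1}$. Summing over $i$ and using (9), we find that $\theta B\preceq e^xH(t)$ on a subspace of codimension at most

$$\sum_if(x_i^-+x)\,1\{x_i^-+x<x_i^+\},$$

where the sum omits the coordinates with the added interval. Integration over $x>0$ shows that the eigenvalues $h_j$ of $J(t)=B^{-1/2}H(t)B^{-1/2}$ satisfy

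$$\sum_j\log^+(\theta/h_j)\le d\eta r. \tag{10}$$

*Step 3: a Euclidean partition.* On $\mathcal C'$ we have $J(t)\preceq2dI$ and $S(I,J(t))\le dr$. By (6), $\|J(t)-I\|_F^2\le Cr$. The matrices $J(t)$ lie in a space of dimension at most $d$. Hence $\mathcal C'$ splits into at most $(C/\eta)^d$ sets on which $\|J(t)-J(t')\|_F^2\le\eta r$.

Let $\tilde J(t)$ be obtained from $J(t)$ by raising all eigenvalues below $\theta$ to $\theta$. By (10), $S(J(t),\tilde J(t))\le d\eta r/2$. The map $J\mapsto\tilde J$ is the nearest-point projection onto the convex set $\{M\succeq\theta I\}$, so it does not increase Frobenius distances. The spectrum of $\tilde J(t)$ lies in $[\theta,2d]$. For $t$ and $t'$ in the same set, it follows that

$$S(\tilde J(t),\tilde J(t'))\le C\|\tilde J(t)-\tilde J(t')\|_F^2\le C\eta r.$$

Two applications of Lemma 2.2(i) give $S(H(t),H(t'))\le C\eta r$. Choose $\eta$ so that $C\eta\le\zeta$. □

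We return to model (1). The next lemma contains the main probabilistic estimate.

**Lemma 3.3.** *Assume A1, A2 and $\omega_N>0$. For all $R>0$ and $\Lambda\ge1$,*

$$P\big\{\ell(\phi)\le R/10\ \text{for some }\phi\in\Phi\text{ with }R\le S(\phi)\le2R,\ \Delta(\phi)\le\Lambda\big\}\le\frac{C\kappa\Lambda}R,$$

*where $C$ depends only on $s$.*

*Proof.* The set of $\phi$ in question has diameter at most $16R$. By Lemma 3.2 it splits into a bounded number of sets of diameter at most $\zeta R$. Here $\zeta\le1/(8d)$ will be chosen depending only on $d$. It suffices to treat one of these sets.

Take $\phi^*$ from Lemma 3.1 for this set, and let $B=H(\phi^*)$ have eigenvalues $b_j$. Since $\phi^*$ is an average of points of the set, $b_j\ge e^{-\Lambda}$. For $\phi$ in the set, write $H=H(\phi)=B^{1/2}(I+D)B^{1/2}$. Lemmas 2.2 and 3.1 and inequality (6) give $0\prec I+D\preceq2dI$ and

$$R/8\le S(I,B)\le2dR,\qquad\|D\|_F^2+\{\operatorname{tr}D-\log\det(I+D)\}\le C\zeta R. \tag{11}$$

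Choose $\theta\in(0,1/e)$, depending only on $d$, such that $2d\,b\{2+2\log(1/b)\}\le1$ for $0<b<\theta$. Define

$$g(b)=\begin{cases}1/b,&b\ge\theta,\\2+2\log(1/b),&b<\theta,\end{cases}$$

and put $F=g(B)$ and $M(\phi)=2F-FHF-I$. Since $(H^{-1}-F)H(H^{-1}-F)\succeq0$, we have $H^{-1}-I\succeq M(\phi)$. Therefore

$$\ell(\phi)\ge\log\det H+\operatorname{tr}M(\phi)+Y(M(\phi)). \tag{12}$$

Work in an eigenbasis of $B$ and write $g_j=g(b_j)$. By (11), the nonrandom part of (12) is at least $\sum_jm_j-C\zeta R$, where

$$m_j=\log b_j+D_{jj}+2g_j-g_j^2b_j(1+D_{jj})-1.$$

If $b_j\ge\theta$, then

$$m_j=(\log b_j+b_j^{-1}-1)+(1-b_j^{-1})D_{jj}\ge2\psi(\log b_j)+(1-b_j^{-1})D_{jj}.$$

If $b_j<\theta$, then $D_{jj}>-1$ and $g_jb_j(1+D_{jj})\le1$, so

$$m_j\ge\log b_j+g_j-2=\log(1/b_j)\ge2\psi(\log b_j).$$

By (6) and (11), $\sum_{b_j\ge\theta}(1-b_j^{-1})^2\le CR$. The Cauchy–Schwarz inequality now yields

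$$\log\det H+\operatorname{tr}M(\phi)\ge2S(I,B)-C\sqrt\zeta\,R\ge R/5,$$

provided that $\zeta$ is small enough.

For the random part, write

$$M(\phi)=(2F-FBF-I)-FB^{1/2}DB^{1/2}F.$$

The function $b\,g(b)^2$ is bounded, so the last term has squared Frobenius norm at most $CR$. The first term has eigenvalue $b_j^{-1}-1$ when $b_j\ge\theta$, and an eigenvalue in $[0,8\log(1/b_j)]$ when $b_j<\theta$. Hence

$$\|M(\phi)\|_F^2\le CR+C\Lambda\sum_{b_j<\theta}\log(1/b_j)\le C\Lambda R.$$

All the $M(\phi)$ lie in the span of $2F-I$ and the $d$ matrices $FH_iF$. Lemma 2.1 and Markov's inequality give

$$P\Big\{\sup_\phi|Y(M(\phi))|\ge R/10\Big\}\le C\kappa\Lambda/R.$$

Outside this event, (12) gives $\ell(\phi)>R/10$ throughout the set. □

From now on $R$ and $R_0$ denote powers of two. When $S(\phi)>0$, let $R(\phi)$ be the power of two with $R(\phi)\le S(\phi)<2R(\phi)$. By (8), $\Delta(\phi)>1$ implies $R(\phi)\ge c_0\omega_N$. Summing Lemma 3.3 over the shells gives the following.

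**Corollary 3.1.** *Under the assumptions of Lemma 3.3, let nonrandom numbers $\Lambda(R)\ge0$ be given for $R\ge c_0\omega_N$. With probability at least*

$$1-C\kappa\Big\{\frac1{R_0}+\sum_{R\ge c_0\omega_N}\frac{\Lambda(R)}R\Big\},$$

*we have $\ell(\phi)>0$ for every $\phi\in\Phi$ with $S(\phi)\ge R_0$ that satisfies either $\Delta(\phi)\le1$ or $1<\Delta(\phi)\le\Lambda(R(\phi))$.*

## 4. The general case: a sharp sieve

Let $\Sigma_N$ be the covariance matrix of the vector $(w'H_iw)_{0\le i\le s}$. The following lemma is used both here and in Section 5.

**Lemma 4.1.** *Assume A1–A3. Suppose that, for large $N$, $\Phi_N$ contains a fixed neighborhood of $\phi^0$ in $\Phi$, and that*

$$\lim_{R_0\to\infty}\liminf_{N\to\infty}P\{\ell(\phi)>0\ \text{for all }\phi\in\Phi_N\text{ with }S(\phi)\ge R_0\}=1. \tag{13}$$

(i) *Wald consistency holds on $\Phi_N$, and*

$$(\hat\phi_N-\phi^0)'\mathcal I_N(\phi^0)(\hat\phi_N-\phi^0)=O_P(1),\qquad|\hat\phi_N-\phi^0|=O_P(\omega_N^{-1/2}). \tag{14}$$

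(ii) *If A4 also holds, then*

$$\Sigma_N^{-1/2}\mathcal I_N(\phi^0)(\hat\phi_N-\phi^0)\xrightarrow{\mathcal L}N(0,I_d). \tag{15}$$

*Proof.* (i) By (7), the set $\{S(\phi)\le R_0\}$ lies within $O(\omega_N^{-1/2})$ of $\phi^0$. For large $N$ it is therefore a compact subset of $\Phi_N$. Since $\ell(\phi^0)=0$, on the event in (13) the minimum of $\ell$ over $\Phi_N$ is attained, and only in this set. Now (14) follows from (7).

(ii) Write $\mathcal I=\mathcal I_N(\phi^0)$, $u=(Y(H_i))_{0\le i\le s}$, $x=\phi-\phi^0$ and $D=\sum_ix_iH_i$. Consider those $x$ for which $\|D\|_F^2=x'\mathcal Ix\le K$, with $K$ fixed. Uniformly over them,

$$\|D\|\le|x|/\min_i\phi_i^0\to0.$$

Lemma 2.1, applied to the matrices $D^2$, gives $w'D^2w=\|D\|_F^2+o_P(1)$ uniformly. Thus, again uniformly,

$$\ell(\phi)=\log\det(I+D)-w'Dw+w'D^2(I+D)^{-1}w=-x'u+\tfrac12x'\mathcal Ix+o_P(1).$$

The variance formula in the proof of Lemma 2.1, together with A4, gives $C^{-1}\mathcal I\preceq\Sigma_N\preceq\kappa\mathcal I$. In particular, $\mathcal I^{-1/2}u=O_P(1)$. Comparing $\ell$ at $\hat\phi_N$ and at $\phi^0+\mathcal I^{-1}u$, we obtain

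$$\mathcal I^{1/2}(\hat\phi_N-\phi^0)=\mathcal I^{-1/2}u+o_P(1).$$

It remains to show that $\Sigma_N^{-1/2}u$ is asymptotically standard normal. For a fixed unit vector $e$, we have $e'\Sigma_N^{-1/2}u=Y(D)$ with $x=\Sigma_N^{-1/2}e$. This variable has variance one, while $\|D\|_F\asymp1$ and $\|D\|\to0$. We use the central limit theorem of Jiang (1996, Section 5): for independent standardized $\xi_l$ satisfying the moment conditions in A4, the standardized form $\xi'M_N\xi$ converges to $N(0,1)$ whenever $M_N$ is symmetric and $\|M_N\|/\|M_N\|_F\to0$. Apply it to $M_N=\Gamma'D\Gamma$ and use the Cramér–Wold device. □

**Theorem 4.1.** *Assume A1–A3. Let $\delta_N>0$ satisfy $\delta_N\to0$ and*

$$\log(1/\delta_N)=o(\omega_N).$$

*In each of the following cases, Wald consistency holds on $\Phi_N$ with the rate (14), and (15) holds if A4 does.*

(a) *All $\phi_i^0$ are positive, and $\Phi_N=[\delta_N,\infty)^{s+1}$.*

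(b) *$\log^+\|Z_i\|=o(\omega_N)$ for every $i$, and $\Phi_N=\{\phi\in\Phi:\phi_0\ge\delta_N\}$.*

**Remark.** Theorem 4.1 of Jiang (1997) follows from case (a). His sieve has $\log(1/\delta_N)=O(\log\omega_N)$. His upper bounds have no effect asymptotically, because the maximizer without them is already consistent.

*Proof.* On $\Phi_N$ we have $H(\phi)\succeq(\delta_N/a)I$ in case (a), and $H(\phi)\succeq\delta_N\|U_0\|^{-1}I$ in case (b). In both cases $\Delta\le\Lambda_N$ on $\Phi_N$ for some $0\le\Lambda_N=o(\omega_N)$. Take $\Lambda(R)=\Lambda_N$ in Corollary 3.1. The sum there is at most $2\Lambda_N/(c_0\omega_N)$, which tends to zero. This proves (13), and Lemma 4.1 applies. □

The next theorem shows that the order in Theorem 4.1 is sharp. Its construction develops Example 5.2 of Jiang (1997), where one observation is assigned an error with an atom at zero and no random effect.

**Theorem 4.2.** *Let the laws of the errors and random effects be fixed, with positive variances and finite fourth moments, and assume A1. Suppose that at least one of these laws has an atom. For every $c>0$ there is an AI$^4$ sequence of designs such that Wald consistency fails on $\Phi$, and also fails on $[\delta_N,\infty)^{s+1}$ for every $\delta_N\to0$ with*

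$$\limsup_N\ \omega_N^{-1}\log(1/\delta_N)\ge c.$$

*Proof.* Suppose that the entries of $\alpha_{i_0}$ have an atom, and fix an integer $k$. Put $M_N=e^{N^2}$ if $i_0\ge1$, and $M_N=0$ if $i_0=0$. Take $k$ pairs of observations

$$y_{je}=\beta_j+M_N\alpha_{i_0,je}+\varepsilon_{je},\qquad 1\le j\le k,\quad e=1,2.$$

Divide the other $N-2k$ observations as evenly as possible into $2s$ groups indexed by $(i,\lambda)$, where $1\le i\le s$ and $\lambda\in\{1,2\}$. An observation in group $(i,\lambda)$ has the form $\lambda\alpha_{il}+\varepsilon_l$, with its own level $l$ of factor $i$.

Let $z$ consist of the $k$ contrasts $(y_{j1}-y_{j2})/\sqrt2$ and the remaining observations. Then $U(\phi)$ is diagonal. It has $k$ entries $\phi_0+M_N^2\phi_{i_0}$, and its other entries are $\phi_0+\lambda^2\phi_i$. The coefficient vectors of the $2s$ linear forms $\phi_0+\lambda^2\phi_i$ span $\mathbb R^d$, and the first $k$ entries make a bounded contribution to $\mathcal I_N$ at any interior point. It follows that AI$^4$ holds and that $\omega_N/N\to\gamma>0$, with $\gamma$ independent of $k$.

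Treat $\Phi$ as the case $\delta_N=0$. Put $\delta=\max(\delta_N,e^{-N^2})$, and let $\phi^\dagger$ be $\phi^0$ with coordinate $i_0$ replaced by $\delta$. For large $N$ this point belongs to the set over which we maximize. The first $k$ eigenvalues of $H(\phi^\dagger)$ are at most $C\delta$, and the others lie in $[1/C,1]$.

Consider the event that $\alpha_{i_0,j1}=\alpha_{i_0,j2}$ for all $j\le k$. Its probability is positive and does not depend on $N$. On this event the first $k$ contrasts vanish if $i_0=0$, and involve only the errors if $i_0\ge1$. Therefore

$$\ell(\phi^\dagger)\le k\log(C\delta)+C(|\varepsilon|^2+|w|^2).$$

On the other hand, $\ell(\phi)\ge-N\log2-|w|^2$ whenever $\phi\ge\phi^0/2$. With probability tending to one, $|\varepsilon|^2+|w|^2\le CN$. None of these constants depends on $k$.

Along a subsequence, $\log(1/\delta)\ge c\gamma N/3$. Choose $k$ sufficiently large in terms of $c$, $\gamma$ and the constants above. Along this subsequence, with probability bounded away from zero,

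$$\ell(\phi^\dagger)<\inf_{\phi\ge\phi^0/2}\ell(\phi).$$

Hence Wald consistency fails. □

## 5. The general case: Wald consistency

We now remove the sieve. The remaining points $\phi$ are those at which $H(\phi)$ has an exponentially small eigenvalue. We show that all of them can be excluded by examining at most $2^d$ fixed contrasts.

For $T\subset\{0,\dots,s\}$, let $\tau_T=\lambda_{\min}(H_T)$, with $H_\varnothing=0$. Let $V_T$ be the set of unit vectors $v$ with $v'H_Tv\le\tau_T^{1/2}$.

**Definition 5.1.** Condition (W) holds if, for every $T$ and every $\eta>0$,

$$\inf_{v\in V_T}P\{|v'w|\le e^{-\eta\omega_N}\}\to0$$

along those $N$ for which $\tau_T\le e^{-\eta\omega_N}$.

To allow zero variances, we use one more assumption. It is vacuous when all variance components are positive.

**A5.** $\log^+\|Z_i\|=o(\omega_N)$ for every $i$ with $\phi_i^0=0$.

**Lemma 5.1.** *For $\phi\in\Phi$, $H=H(\phi)$ and $v\ne0$,*

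$$\ell(\phi)\ge2\ell(\bar\phi)-2S(\phi)+\frac{(v'w-v'Hw)^2}{v'Hv+|Hv|^2}. \tag{16}$$

*Proof.* We have $H(\bar\phi)=(I+H)/2$ and

$$\frac1h-1=2\Big(\frac2{1+h}-1\Big)+\frac{(1-h)^2}{h(1+h)}.$$

Together with (5), this gives the identity

$$\ell(\phi)=2\ell(\bar\phi)-2S(\phi)+w'(I-H)\{H(I+H)\}^{-1}(I-H)w.$$

Apply the Cauchy–Schwarz inequality to the last term. □

**Lemma 5.2.** *Under A1–A3, A5 and (W), relation (13) holds with $\Phi_N=\Phi$.*

*Proof.* Write $\omega=\omega_N$, $x_T=\log(1/\tau_T)\in(-\infty,\infty]$ and $b_N=1\vee\max_i\|H_i\|$. If $\phi_i^0>0$, then $\|H_i\|\le1/\phi_i^0$. Otherwise $\|H_i\|\le\|Z_i\|^2/\phi_0^0$. Thus $\log b_N=o(\omega)$.

Fix $R_0$ and $\eta\in(0,1)$. For $R\ge c_0\omega$, let

$$\Lambda(R)=\eta\sqrt{R\omega}+2\sum_{T:\ 0\le x_T\le\eta R}x_T.$$

Summing geometric series gives $\sum_{R\ge c_0\omega}\Lambda(R)/R\le C\eta$, with $C$ independent of $\eta$. The event $\mathcal E$ in Corollary 3.1 therefore has probability at least $1-C\kappa(R_0^{-1}+\eta)$.

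Put $\eta'=\eta c_0/20$. For each $T$ with $x_T>\eta'\omega$, choose a nonrandom $v_T\in V_T$ according to (W). By (W) and Chebyshev's inequality, with probability tending to one,

$$|v_T'w|>e^{-\eta'\omega},\qquad|v_T'H_iw|\le\omega|H_iv_T|\quad(0\le i\le s) \tag{17}$$

for all these $T$. We show that, for large $N$, $\mathcal E$ and (17) imply $\ell(\phi)>0$ whenever $S(\phi)\ge R_0$.

It remains to consider a point $\phi$ with $\Delta=\Delta(\phi)>\max\{1,\Lambda(R)\}$, where $R=R(\phi)\ge c_0\omega$. Set $T=\{i:\phi_i\ge e^{-\Delta/2}\}$. Since $H=H(\phi)\succeq e^{-\Delta/2}H_T$, we have

$$x_T\ge\Delta/2>\Lambda(R)/2.$$

By the definition of $\Lambda(R)$, this forces $x_T>\eta R$. In particular, $v=v_T$ is defined.

For $i\in T$ we have $|H_iv|^2\le b_Nv'H_iv\le b_Ne^{-\eta R/2}$. Also, $\phi_i\le2a\,e^{32R/\omega}$ by (7). For $i\notin T$ we have $\phi_i|H_iv|\le b_Ne^{-\eta\sqrt{R\omega}/2}$. Since $R\ge\sqrt{c_0R\omega}$, it follows that

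$$\sum_i\phi_i|H_iv|\le d\,b_N\big\{2a\,e^{32R/\omega-\eta R/4}+e^{-\eta\sqrt{R\omega}/2}\big\}\le\rho,\qquad \rho=\exp\big(-\eta\sqrt{c_0R\omega}/5\big). \tag{18}$$

This holds for all large $N$, uniformly in $R\ge c_0\omega$, as do the estimates below.

By (17) and (18),

$$|v'w|\ge\rho^{1/4},\qquad|v'Hw|\le\omega\rho\le\tfrac12\rho^{1/4},\qquad v'Hv+|Hv|^2\le2\rho.$$

The last term of (16) is therefore at least $\rho^{-1/2}/8$, which exceeds $4R>2S(\phi)$. Moreover, $\Delta(\bar\phi)\le\log2$, and $S(\bar\phi)\ge2c_0\omega\ge R_0$ by (8). Hence $\ell(\bar\phi)>0$ on $\mathcal E$, and (16) gives $\ell(\phi)>0$.

Let $N\to\infty$, and then $\eta\to0$ and $R_0\to\infty$. □

To check (W), we use the concentration function $Q(W,x)=\sup_{t}P(|W-t|\le x)$ of a random variable $W$.

**Lemma 5.3.** *Under A1 and A2, the following hold with constants depending only on $\kappa$.*

(i) *For $|u|=1$ and $0<x<1$,*
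$$Q(u'\xi,x)\le\max_{l:\,u_l\ne0}Q(\xi_l,\sqrt x)+C\sqrt x.$$

(ii) *If at least $k$ coordinates of $u$ have absolute value at least $t>0$, then $Q(u'\xi,t/2)\le C/\sqrt k$.*

(iii) *For $x>0$, every subspace of $\mathbb R^n$ of dimension $k\ge3$ contains a unit vector $v$ with $P(|v'w|\le x)\le C(k^{-1}+x)$.*

*Proof.* (i) If some $|u_l|\ge\sqrt x$, condition on the other coordinates of $\xi$. Otherwise $\sum_lE|u_l\xi_l|^3\le\kappa^{3/4}\sqrt x$, and the Berry–Esseen inequality applies.

(ii) The Paley–Zygmund inequality, applied to the squared difference of two independent copies of $\xi_l$, bounds $Q(\xi_l,1/2)$ away from one. Now use the Kolmogorov–Rogozin inequality [Rogozin (1961)]: for independent $W_l$,

$$Q\Big(\sum_lW_l,x\Big)\le C\Big[\sum_l\{1-Q(W_l,x)\}\Big]^{-1/2}.$$

(iii) Let $\Pi$ be the orthogonal projection onto the subspace. Lemma 2.1 gives $P(|\Pi w|^2<k/2)\le4\kappa/k$. Draw $v$ uniformly from the unit sphere of the subspace, independently of $w$. Given $w$ with $\Pi w\neq0$, the variable $\sqrt k\,v'w/|\Pi w|$ has a density bounded by an absolute constant. The asserted bound thus holds on average over $v$, and hence for some $v$. □

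**Theorem 5.1.** *Assume A1–A3 and A5. In each of the following cases, Wald consistency holds on $\Phi$ with the rate (14), and (15) holds if A4 does.*

(a) *The laws of the errors and of the random effects with positive variance are fixed and atomless.*

(b) *The law of the errors is fixed and atomless, and $\log^+\|Z_i\|=o(\omega_N)$ for every $i$.*

(c) *$N-\operatorname{rank}(X,Z_1,\dots,Z_s)\to\infty$, and $\log^+\|Z_i\|=o(\omega_N)$ for every $i$.*

**Remark.** Fix laws with positive variances and finite fourth moments. By case (a) and Theorem 4.2, Wald consistency holds on $\Phi$ for all designs satisfying A3 if and only if all the laws are atomless. No density is needed. Case (c) allows arbitrary laws satisfying A1 and A2, including discrete ones.

*Proof.* By Lemmas 4.1 and 5.2, it suffices to verify (W). Note that $V_T$ is nonempty when $\tau_T\le1$.

(a) For a unit vector $v$, we have $v'w=u'\xi$ with $|u|=1$. For an atomless law, $Q(\xi_l,x)\to0$ as $x\to0$. Apply Lemma 5.3(i).

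(b) The standardized errors enter $v'w$ with coefficient vector $(\phi_0^0)^{1/2}AU_0^{-1/2}v$. Its norm is at least $(\phi_0^0/\|U_0\|)^{1/2}=e^{-o(\omega_N)}$. Condition on the random effects, normalize this vector, and apply Lemma 5.3(i).

(c) If $0\in T$, then $\tau_T\ge\|U_0\|^{-1}=e^{-o(\omega_N)}$, and there is nothing to check. If $0\notin T$, the kernel of $H_T$ has dimension at least $N-\operatorname{rank}(X,Z_1,\dots,Z_s)$. Apply Lemma 5.3(iii) to it. □

For integer designs, which include the incidence matrices of the analysis of variance, there is an exact criterion. For $T\subset\{1,\dots,s\}$, let $W_T=(X,Z_i:i\in T)$. Let $\nu_T$ be the number of columns of $(I_N,Z_1,\dots,Z_s)$ that lie outside the column space of $W_T$. This is the number of errors and random effects that enter the residual from the least squares fit on $W_T$. Since $p<N$, we have $\nu_\varnothing>0$. Define

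$$\nu_N^*=\min\{\nu_T:\nu_T>0\}.$$

**Theorem 5.2.** *Suppose that all $\phi_i^0$ are positive and that A1 holds. Suppose also that $X,Z_1,\dots,Z_s$ have integer entries and norms bounded by a fixed power of $N$, and that $\omega_N/\log N\to\infty$.*

(i) *If $\nu_N^*\to\infty$, then for all laws satisfying A2, Wald consistency holds on $\Phi$ with the rate (14). If A4 holds, so does (15).*

(ii) *If $\nu_N^*$ does not tend to infinity, Wald consistency fails on $\Phi$ for any fixed laws that all have an atom at zero.*

*Proof.* (i) We verify (W). Suppose that $\tau_T\le e^{-\eta\omega_N}$. As in Theorem 5.1(c), $0\notin T$ for large $N$. Fix $k\ge3$; exponents of $N$ below may depend on $k$.

The map $v\mapsto u=AU_0^{-1/2}v$ is a bijection onto the orthogonal complement of the column space of $X$. It satisfies

$$v'w=\sum_{i=0}^s(Z_i'u)'\alpha_i,\qquad v'H_Tv=|W_T'u|^2,\qquad N^{-C}|v|\le|u|\le C|v|.$$

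It takes the kernel of $H_T$ onto the kernel $\mathcal K$ of $W_T'$. If $\dim\mathcal K\ge k$, Lemma 5.3(iii) bounds the infimum in (W) by $C/k+o(1)$.

Suppose that $\dim\mathcal K<k$. We shall find $v\in V_T$ such that at least $k$ of the coefficients $(Z_i'u)_l$ have absolute value at least $N^{-C}$. Since $e^{-\eta\omega_N}$ is smaller than any negative power of $N$, Lemma 5.3(ii) then bounds the infimum by a constant, independent of $k$, times $k^{-1/2}$. As $k$ is arbitrary, (W) follows.

Let $J\subset\{1,\dots,N\}$ have at most $k^2$ elements. Write $u_J$ for $u$ with its coordinates outside $J$ set to zero, and $\mathcal K_J$ for the vectors of $\mathcal K$ supported on $J$. The Gram matrix of the rows of $W_T$ indexed by $J$ is an integer matrix of norm at most $N^C$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $N^{-C}$. Hence, for every $u\in\mathbb R^N$,

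$$\operatorname{dist}(u,\mathcal K_J)\le|u-u_J|+N^C|W_T'u_J|\le N^{C_1}\big(|W_T'u|+|u-u_J|\big). \tag{19}$$

Put $t=N^{-C_1-2}$.

First let $\mathcal K=\{0\}$. Take a unit eigenvector $v$ of $H_T$ for $\tau_T$, and put $e=u/|u|$. Then $|W_T'e|\le N^Ce^{-\eta\omega_N/2}$. Let $J$ be the set of coordinates of $e$ that exceed $t$ in absolute value. If $|J|<k$, then $|e-e_J|\le\sqrt N\,t$, and (19) gives $1\le o(1)$. Thus $|J|\ge k$ for large $N$, and $Z_0'u=u$ supplies the required coefficients.

Now let $1\le\dim\mathcal K<k$, and take an orthonormal basis of $\mathcal K$. If one basis vector has $k$ coordinates exceeding $t$ in absolute value, rescale it so that $|v|=1$, and we are done. Otherwise let $J$ collect all coordinates at which some basis vector exceeds $t$ in absolute value. Then $|J|\le k^2$, and every unit $u\in\mathcal K$ has $|u-u_J|\le\sqrt{kN}\,t$. By (19), every such $u$ has distance less than one from $\mathcal K_J$. This implies $\mathcal K=\mathcal K_J$.

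By Cramer's rule, $\mathcal K$ now has a basis of fewer than $k$ integer vectors, each of norm at most $N^C$. Each of the $\nu_T$ columns outside the column space of $W_T$ has a nonzero integer inner product with some vector of this basis. Since $\nu_T\ge\nu_N^*\ge k^2$ for large $N$, one basis vector $u$ has at least $k$ coefficients with $|(Z_i'u)_l|\ge1$. Rescaling it so that $|v|=1$ loses at most a power of $N$. This completes the proof of (i).

(ii) There are a subsequence, a set $T$ and an integer $k$ such that $1\le\nu_T\le k$. With probability bounded away from zero, all the errors and random effects attached to these $\nu_T$ columns vanish. Then $y$ belongs to the column space of $W_T$. Consequently $z$ belongs to the range of $\sum_{i\in T}G_i$, which is singular because $\nu_T>0$.

Set $\phi_i=1$ for $i\in T$ and $\phi_i=0$ for the other $i\ge1$, and let $\phi_0\downarrow0$. In (2) the quadratic form remains bounded, while $\log\det U(\phi)\to-\infty$. The likelihood is unbounded and has no maximizer. This is the mechanism of nonexistence described by Demidenko and Massam (1999). □

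## 6. Examples

The first example separates A3 from AI$^4$.

**Example 6.1.** Consider the one-way model $y_{ij}=\alpha_i+\varepsilon_{ij}$, with $m$ groups of size two and $N-2m$ groups of size one. Let $m\to\infty$ and $m/N\to0$. The matrix $G_1$ has eigenvalues $2$, $0$ and $1$, with multiplicities $m$, $m$ and $N-2m$. Hence

$$x'\mathcal I_N(\mathbf 1)x=\frac m9(x_0+2x_1)^2+mx_0^2+\frac{N-2m}4(x_0+x_1)^2,$$

and $\omega_N\asymp m$. The cosine in the definition of AI$^4$ tends to one, so AI$^4$ fails. However, $N-\operatorname{rank}(Z_1)=m$ and $\|Z_1\|=\sqrt2$. Theorem 5.1(c) gives Wald consistency under A1 and A2, however slowly $m$ grows.

The second example evaluates the criterion of Theorem 5.2.

**Example 6.2.** Consider the two-way crossed model

$$y_{ijl}=\mu+\alpha_{1i}+\alpha_{2j}+\varepsilon_{ijl},$$

with arbitrary cell counts, positive variance components and $\omega_N/\log N\to\infty$. Form a bipartite graph whose vertices are the rows and columns of the layout, with one edge for each observation. Two observations in the same cell count as a cycle.

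The kernel of $W_{\{1,2\}}'$ is spanned by the vectors that alternate in sign around cycles. Thus $\nu_{\{1,2\}}$ is the number of observations that lie on a cycle.

The other counts diverge automatically. Clearly $\nu_\varnothing\ge N$. The number $\nu_{\{1\}}$ is at least the number of observations that share their row with another observation. That number bounds the rank of $G_1-G_0$. Evaluating $x'\mathcal I_N(\mathbf 1)x$ at $x=(1,-1,0)'$ gives $2\omega_N\le\nu_{\{1\}}$. The same argument applies to $\nu_{\{2\}}$.

Wald consistency therefore holds for all laws satisfying A1 and A2 if and only if, for each $k$, the number of observations on cycles is eventually either zero or greater than $k$.

For instance, consider a path, a single long cycle, and a path with one observation replicated. In each case the degrees are bounded and $\|\sum_ix_iG_i\|_F^2\asymp N|x|^2$, so $\omega_N\asymp N$. The first two designs are Wald consistent for all such laws, and the third is not. The last two both have exactly one residual degree of freedom. What distinguishes them is the number of observations over which it is spread.

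## 7. Concluding remarks

**7.1.** Jiang (1997) identified control of the number of small regions as the obstacle in the unbalanced case. Lemma 3.2 removes that obstacle by measuring regions with the S-divergence. What remains is the factor $\Lambda$ in Lemma 3.3, which records how close $U(\phi)$ comes to singularity relative to $U_0$. Theorem 4.2 shows that this remaining obstacle is real. Its effect depends on the small-ball probabilities of a few contrasts, which explains the role of atoms. The distinction between sparse and spread vectors in the proof of Theorem 5.2 is familiar from work on random matrices [e.g., Rudelson and Vershynin (2008)].

**7.2.** The sieve can be computed from the design alone. For example, $\delta_N=\exp(-\sqrt{\omega_N})$ satisfies the conditions of Theorem 4.1 whenever A3 holds. With positive variance components, the constraint is inactive with probability tending to one. The estimate is then a root of the REML equations.

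**7.3.** We have kept $s$ fixed and have not tried to optimize the dependence of the constants on it. The sharpness in Theorem 4.2 is a statement about the class of all designs; a particular design may allow a larger sieve, or need none. For a given real-valued design and given laws, we have proved only that (W) is sufficient for Wald consistency. We do not have a necessary and sufficient condition in that generality, nor a version of Theorem 5.2 for $\omega_N=O(\log N)$.

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

Cressie, N. and Lahiri, S. N. (1993). The asymptotic distribution of REML estimators. *J. Multivariate Anal.* **45** 217–233.

Demidenko, E. and Massam, H. (1999). On the existence of the maximum likelihood estimate in variance components models. *Sankhyā Ser. A* **61** 431–443.

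Dicker, L. H. and Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. *Ann. Statist.* **45** 386–414.

Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

Grenander, U. (1981). *Abstract Inference*. Wiley, New York.

Grządziel, M. and Michalski, A. (2014). A note on the existence of the maximum likelihood estimate in variance components models. arXiv:1410.4787.

Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. *Ann. Statist.* **24** 255–286.

Jiang, J. (1997). Wald consistency and the method of sieves in REML estimation. *Ann. Statist.* **25** 1781–1803.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

Lyu, Z., Sisson, S. A. and Welsh, A. H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. arXiv:2401.06446.

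Miller, J. J. (1977). Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis of variance. *Ann. Statist.* **5** 746–762.

Richardson, A. M. and Welsh, A. H. (1994). Asymptotic properties of restricted maximum likelihood (REML) estimates for hierarchical mixed linear models. *Austral. J. Statist.* **36** 31–43.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* **218** 600–633.

Shedden, M. and Ekvall, K. O. (2026). Score-based confidence intervals for variance-covariance parameters in linear mixed models. arXiv:2610.04181.

Sra, S. (2016). Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* **144** 2787–2797.

Tanaka, K. and Takemura, A. (2006). Strong consistency of MLE for finite mixtures of location-scale distributions when the scale parameters are exponentially small (full version). arXiv:math/0605148.

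Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
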